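\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\Bit}{\mathrm{Bit}}

\title[Sequential learners can be completed]{Sequential Learners Can Be Completed:\\
A Converse to Cook's Linear Time Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mondal and Ghosh argue that parallel learners are evolutionarily stable because a sequential
learner can be trapped by a rule table that never halts. We measure the memory needed to escape
this trap when the tables are two-way deterministic pushdown automata. If the tables can only be
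watched and interrupted, $\Theta(\log n)$ bits are necessary and sufficient on inputs of length $n$.
If they can be redesigned, $O(\log\log n)$ bits suffice, and one-counter tables need none.
The main theorem is a converse to Cook's linear time simulation. The languages of $k$-head two-way
deterministic pushdown automata with $O(\log\log n)$ work space are exactly those decided by random
access machines in time $n^k(\log n)^{O(1)}$, and the automaton can always be chosen to halt.
It follows that loops can be removed from a $k$-head pushdown automaton by adding a single head.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

An organism that learns by collecting programs must also decide how to run them.
Mondal and Ghosh \cite{mg} call the programs \emph{rule tables}, and they point out a danger in trying
them one after another. A table that runs forever hides every table behind it. A parallel learner
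avoids this, and so it is \emph{complete}: it accepts whatever any of its tables accepts.
Assuming that nature cannot redesign its tables, they conclude that parallel execution is an
evolutionarily stable strategy (ESS).

One view is that the danger is imaginary. A Turing machine can dovetail its tables, and the time
lost by switching among them is well studied \cite{kmsy}. Even a space bounded machine can be
rewritten to halt in the same space, as Sipser showed \cite{sipser}.

Another view comes from machines that work by call and return. Such a machine has one stack and a
small working memory. It cannot interleave two computations, since each needs the stack, and it has
no room to measure how deep the stack has grown. Sipser's argument needs a finite set of
configurations and does not apply. The standard model is the two-way deterministic pushdown automaton
\cite{ghi}\cite{galil}, for which looping is a known difficulty \cite{lp}. Here the concern of
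\cite{mg} becomes a precise question:

\emph{How much memory does a sequential learner need in order to be complete, and does the answer
depend on whether redesign is allowed?}

It does, by an exponential margin. Without redesign the learner needs $\Theta(\log n)$ bits
(Theorem \ref{supervised}). With redesign $O(\log\log n)$ bits are enough (Theorem \ref{memory}).

The second bound comes from answering a more basic question. Cook proved that a random access machine
can simulate a $k$-head two-way deterministic pushdown automaton in time $O(n^k)$, however long the
automaton itself runs \cite{cook2}. This theorem was a source of linear time string matching \cite{kmp}.

\emph{Which fast algorithms can be obtained from Cook's theorem?}

Our main result, Theorem \ref{converse}, says that up to logarithmic factors all of them can.
With $O(\log\log n)$ work space, the $k$-head automata accept exactly the languages decidable in random
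access time $n^k(\log n)^{O(1)}$, and halting automata suffice. For $k=1$ this describes the class
\emph{nearly linear time} of Gurevich and Shelah \cite{gs} by a machine with no time bound at all.

The closest earlier result is Cook's other theorem, that a stack and $O(\log n)$ work space give
polynomial time \cite{cook1}. It does not preserve the exponent. Finer comparisons were made with
Turing machine time \cite{ahu}\cite{monien}. But the known simulation of random access by Turing
machines is quadratic, so that route doubles the exponent. Removing loops by counting the height of the
stack likewise takes $k$ further heads, where we need one (Theorem \ref{heads}).

The proof borrows recomputation on the stack from \cite{cook1}, and path copying from persistent data
structures \cite{st}. Random access time has also been described by recursion schemes \cite{grs} and by
cyclic circuits \cite{hko}. What has to be arranged here is that the machine never holds two time
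indices at once, or a time index and an address.

Section \ref{tables} fixes the machines. Section \ref{models} defines the learners and treats the case
without redesign. Section \ref{redesign} proves the two redesign theorems, and Section \ref{comparison}
compares memory, heads and time. Section \ref{evolution} returns to evolutionary stability.

\section{Rule Tables}\label{tables}

Throughout, $n$ is the length of the input $x$, logarithms are to base $2$, and
$\ell=\lfloor\log n\rfloor$. Finitely many inputs can be handled in the finite control, so we take $n$
large whenever this is convenient.

\begin{definition}\label{table}
\textbf{Rule Table.}

A rule table is a deterministic machine with a finite control, $k\ge1$ two-way read-only heads on
$\vdash x\dashv$, and one stack. The input positions are $0,\dots,n+1$. The bottom symbol of the stack is
never removed. Each step pushes one symbol, pops one symbol, or leaves the stack alone.
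The table may accept, reject, or \emph{hang} by running forever. It is \emph{halting} if it hangs on
no input. The language accepted by a table $r$ is $C(r)$.
\begin{enumerate}
\item A \emph{plain} table has no other storage.
\item A \emph{counter} table is a plain one-head table with only one stack symbol besides the bottom symbol.
\item For rational $\alpha\ge0$, a table of \emph{type} $(k,\alpha)$ has $k$ heads and two work tapes.
One is a binary tape of $\lceil\alpha\ell\rceil$ cells between end markers. The other is a
\emph{scratch tape}, of which the table uses $O(\log\log n)$ cells on every input.
\end{enumerate}
\end{definition}

The case of most interest is $\alpha=0$, where there is only the scratch tape.

The \emph{surface} of a configuration is everything in it except the stack symbols below the top.
On a given input, a plain $k$-head table has $O(n^k)$ surfaces. A table of type $(k,\alpha)$ has at most
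$n^{k+\alpha}(\log n)^{O(1)}$.

\begin{definition}\label{ram}
\textbf{Random Access Machine (RAM).}

A RAM has words of $w$ bits, where $w$ is a constant multiple of $\ell$. It has finitely many
registers, $2^w$ memory cells that start at zero, and the input in a read-only array. Its instructions
are loads, stores, comparisons, jumps, addition, subtraction, multiplication, shifts and Boolean
operations. Each costs one unit of time.
\end{definition}

All these word operations are computable in space $O(\log w)$. Any other polynomial time word operation
can be replaced by a subroutine at the cost of a factor $(\log n)^{O(1)}$, which will not matter.

\begin{theorem}\label{cook}
\textbf{Cook's Simulation} \cite{cook2}\textbf{.}

For every rule table, a RAM can decide whether the table accepts, rejects or hangs on $x$, in time
proportional to the number of surfaces times the cost of computing one step.
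\end{theorem}

The algorithm records, for each surface, what happens up to the removal of its top symbol.
A request for a record that is still being computed shows that the table hangs. For our tables one step
costs at most $(\log n)^{O(1)}$.

\section{Three Models Of The Learner}\label{models}

A \emph{library} is a finite set $R$ of plain tables. As in \cite{mg}, learning adds tables to the library.
We write $C(R)=\bigcup_{r\in R}C(r)$, and $C(S)$ for the language accepted by a learner $S$.
The learner is \emph{sound} if $C(S)\subseteq C(R)$, and \emph{complete} if $C(S)=C(R)$.

\begin{definition}\label{parallel}
\textbf{Parallel Learner.}

The parallel learner $P$ runs all tables at once, each with its own heads and stack. It accepts when one
of them accepts. Thus $P$ is complete.
\end{definition}

The sequential learner of \cite{mg} never interrupts a table. We allow much more, while keeping the
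tables intact.

\begin{definition}\label{supervisor}
\textbf{Supervised Learner.}

A supervised learner with $b=b(n)$ bits has $2^b$ states. Between runs, its state determines whether it
accepts, rejects, or starts some table of $R$ from the initial configuration.

During a run, each stack cell carries a note of $b$ bits written by the learner. At each step the learner
sees the surface of the table, the stack operation and the top note. It may change its state, rewrite
that note, write the note of a newly pushed cell, or abort the run. If the table halts, the learner is
told the verdict. The stack is discarded when a run ends.

The rules of the learner are arbitrary and may depend on $n$. It does not read the input itself.
\end{definition}

\begin{definition}\label{redesigned}
\textbf{Redesigned Learner.}

A redesigned learner replaces each table, when it is acquired, by a table with the same language.
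It runs the replacements one after another, without interruption, until one accepts.
\end{definition}

A supervised learner has to tell a cycle from a long path. The next lemma shows that with little memory it
cannot. The proof uses a standard device, replacing a process by the Markov chain with the same
one-step distributions.

\begin{lemma}\label{unroll}
\textbf{Unrolling a Cycle.}

An observer with at most $M$ memory values follows a walk. On a hop from $y$ to $y'$ it either aborts or
takes a new value, as a function of its old value and of $y,y'$. Fix a starting node $y_0$, a starting value,
and a set $A$ of other nodes. Put $L=2M+1$ and assume $|A|\ge L^2(M+1)$.

If the observer aborts on $y_0,a,a',a,a',\dots$ for all $a,a'\in A$, then there are distinct
$y_1,\dots,y_L\in A$ such that it aborts on $y_0,y_1,\dots,y_L$.
\end{lemma}

\begin{proof}
Choose $a,a'\in A$ independently and uniformly. Let $Y_i=a$ for odd $i$ and $Y_i=a'$ for even $i$.
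Let $Z_i$ be the memory value on arrival at $Y_i$, with $Z_i=\bot$ once the observer has aborted.
Then $Z_L=\bot$ always. Otherwise two of the $M+1$ values $Z_1,Z_3,\dots,Z_L$ would coincide, and the
observer would never abort.

Let $(Y_i',Z_i')$ be the Markov chain which starts with the law of $(Y_1,Z_1)$, and whose $i$-th step
follows the conditional law of $(Y_{i+1},Z_{i+1})$ given $(Y_i,Z_i)$. By induction, $(Y_i',Z_i')$ has the same law
$\pi_i$ as $(Y_i,Z_i)$. Every step of positive probability obeys the observer's rule, and $Z_L'=\bot$.
So the observer aborts on every walk that the chain can produce.

Since $Y_i$ and $Y_{i+1}$ are independent, the chain moves from $(y,z)$ to any prescribed node with
probability at most $1/(|A|^2\pi_i(y,z))$. Hence
$$
\Pr\big[\,Y'_{i+1}\in\{Y_1',\dots,Y_i'\}\,\big]
\le\sum_{\pi_i(y,z)>0}\pi_i(y,z)\,\frac{i}{|A|^2\,\pi_i(y,z)}\le\frac{i(M+1)}{|A|}.
$$
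The sum over $i<L$ is at most $1/2$. So some walk of the chain has distinct nodes.
\end{proof}

\begin{theorem}\label{supervised}
\textbf{The Cost of Completion Without Redesign.}

Every library has a complete supervised learner with $O(\log n)$ bits. There is a library $R^*$ of two
counter tables for which every complete supervised learner has
$$
b(n)>\tfrac1{12}\log n-2
$$
for infinitely many $n$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} If a surface recurs before the cell that was on top at its first occurrence is
popped, the table hangs. So in a halting run the height of the stack is at most the number of surfaces.
The same bound holds for the number of steps for which any one cell is on top. A hanging run exceeds one of
these two bounds. The learner keeps both counts in its notes, aborts when either is exceeded, and
goes on to the next table.

\emph{The library.} Let $f_1,f_2:\{1,\dots,N\}\to\{0,\dots,N\}$. Write $f_j$ as $N$ blocks, where block $y$ is
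$\#\,1^{f_j(y)}0^{N-f_j(y)}$. The input consists of the two halves with a separator, so $n=2N(N+1)+1$.

The table $r_j$ starts at block $1$ of half $j$. At block $y$ it loads $f_j(y)$ into the counter, and
accepts if this is zero. Otherwise it returns to the start of its half and counts down across the signs $\#$,
arriving at block $f_j(y)$ with an empty counter. While travelling it treats $0$ and $1$ alike.
Let $R^*=\{r_1,r_2\}$.

What the learner sees during a hop of $r_j$ from $y$ to $y'$ depends only on $j,y,y'$. Between hops it holds
only its state and the bottom note. It is therefore an observer as in Lemma \ref{unroll}, with $M=4^b$.
We assume $N\ge30M^3$ and construct an input on which it errs.

\emph{The input.} For each $j$ we maintain a path of distinct nodes starting at $1$. The function $f_j$ is
fixed along the path, except at its last node. Initially both paths consist of the node $1$.

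Suppose the learner starts $r_j$. If it aborts before reaching the last node $y_0$ of the path, we do nothing.
Otherwise let $A$ be the set of nodes off that path. There are two cases.
\begin{enumerate}
\item For some $a,a'\in A$, the learner never aborts on $y_0,a,a',a,a',\dots$.
We define $f_j$ to produce this walk, and give the other function the value $0$ at the end of its path.
The other table accepts but the learner hangs, and we are done.
\item The learner aborts for all $a,a'\in A$. We append the nodes $y_1,\dots,y_L$ of Lemma \ref{unroll} to the path.
The run is aborted.
\end{enumerate}
A run started from a state already used to start a run repeats that earlier run, and needs no extension.
So there are at most $M$ extensions. Throughout,
$$
|A|\ge N-1-ML\ge26M^3\ge L^2(M+1),
$$
and the lemma applies.

If the first case never occurs, every run is aborted, and the learner's behaviour is independent of
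the values left unfixed. If it accepts, close both paths into cycles, so that neither table accepts.
If it does not accept, end both paths with the value $0$, so that both tables accept. Either way it errs.

Completeness therefore forces $30\cdot64^b>N\ge\sqrt{n/5}$, which gives the stated bound.
\end{proof}

\section{Completion By Redesign}\label{redesign}

A redesigned learner is complete, in any order of its tables, as soon as the replacements are halting.
We first show that for counter tables, including those of $R^*$, this costs no memory.
The proof adds a pruning rule to Sipser's backward search \cite{sipser}. We know of no earlier statement
of this first theorem, although we could not consult \cite{lp} and an overlap is possible.

We use the following lemma of Hopcroft and Ullman \cite{hu}; see also \cite{eh}. Fix one finite automaton
reading from the left end and another reading from the right end. A deterministic two-way head with a finite control can keep
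track of the states in which they reach its current position, by making a finite excursion at each move.

\begin{theorem}\label{counter}
\textbf{Counter Tables Can Be Made Halting.}

Every counter table has the same language as a halting counter table. Hence these languages are closed under
union and complement.
\end{theorem}

\begin{proof}
Write a configuration as $(v,c)$, where the \emph{node} $v$ consists of the state and the head position, and
$c$ is the counter. We may assume that there is a single accepting configuration, and that it has $c=0$.
The initial configuration also has $c=0$. For $c>0$ the step has the form
$$
(v,c)\longmapsto(\varphi(v),\,c+\delta(v)),\qquad\delta(v)\in\{-1,0,1\},
$$
where $\varphi$ is a partial map on the nodes.

Call a node \emph{cyclic} if it lies on a cycle of $\varphi$. Call it a \emph{leader} if it is the least node of
that cycle, ordered by position and then by state. Both properties are definable in monadic second order
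logic over the input, so they are regular properties of the input with one marked position.
By the Hopcroft--Ullman lemma, the new table can test them without touching its counter.

\emph{The search.} The configurations that lead to acceptance form a tree, rooted at the accepting
configuration. Each has boundedly many children, which can be listed by inspecting neighbouring symbols and testing
whether $c$ is $0$, $1$ or larger. The parent is reached by one step of the old table. So a counter table can
search the tree depth first, holding only the current configuration and finitely many further bits.
It accepts on meeting the initial configuration, and rejects if it finishes at the root.

At most one child of a configuration has both a cyclic node and a positive counter. We visit that child last.
The parent of such a child again has a cyclic node. This gives the following property.
\begin{itemize}
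\item[($*$)] After finishing with a configuration whose node is cyclic and whose counter is at least $2$,
the search only climbs until it meets a counter value at most $1$.
\end{itemize}

The tree may be infinite, and we prune it with one flag. The flag is raised whenever the search stands on a
configuration with $c\le1$. Suppose the search descends to $(z,c)$, where $z$ is a leader and $c\ge2$.
If the flag is raised, we lower it and continue. If the flag is already down, we treat $(z,c)$ as a leaf.

\emph{The search ends.} There are finitely many configurations with $c\le1$, and each is visited finitely often.
So an endless search eventually stops raising the flag. It also descends along an infinite branch, which from
some point on has $c\ge2$. The nodes there form an infinite backward chain of $\varphi$. Such a chain stays on a cycle,
so it passes a leader infinitely often. One of any two late passages is pruned, a contradiction.

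\emph{Nothing is lost.} Suppose $(z,c)$ is pruned, and let $(z',c')$ be the place where the flag was last
lowered. All counter values seen in between are at least $2$. By ($*$), the search has stayed below $(z',c')$ and has
pruned nothing in between. Thus $\varphi$ leads from $z$ to $z'$. Both are leaders, so $z=z'$.

The old table goes from $(z,c)$ to $(z,c')$ with its counter at least $2$. If $c'\ge c$, it would repeat this
circuit forever and never accept. Hence $\Delta=c-c'>0$.

Let $D$ be the subtree at $(z,c')$ with the subtree at $(z,c)$ removed. The path between these two
configurations consists of last children, so all of $D$ has been visited. Therefore all counter values in $D$ are at least $2$.
For $e\ge2$, the children of $(v,e)$ are exactly the pairs $(u,e-\delta(u))$ with $\varphi(u)=v$. This rule is
unchanged by adding $\Delta$ to the counter. It follows that the subtree at $(z,c)$ is the union of the translates
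of $D$ by $\Delta,2\Delta,3\Delta,\dots$. None of them contains the initial configuration.

Finally, halting tables can be complemented, and can be run one after another.
\end{proof}

This argument uses the fact that a positive counter conveys no information to the control. For a general stack we
take a different route. Cook's simulation always halts, and we show that it can be run on a pushdown automaton
of almost the original size. In fact any RAM algorithm with the same time bound can.

\begin{theorem}\label{converse}
\textbf{Converse to Cook's Simulation.}

Let $k\ge1$ be an integer and $\alpha\ge0$ a rational number. For a language $X$ the following are equivalent.
\begin{enumerate}[\upshape(a)]
\item A table of type $(k,\alpha)$ accepts $X$.
\item A halting table of type $(k,\alpha)$ accepts $X$.
\item A RAM decides $X$ in time $n^{k+\alpha}(\log n)^{O(1)}$.
\end{enumerate}
\end{theorem}

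\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Theorem \ref{cook}. Assume (c). Choose an integer $\gamma$ so large
that the RAM halts in fewer than $2^m$ steps, where
$$
m=k\ell+\lceil\alpha\ell\rceil+\gamma\lceil\log\ell\rceil .
$$

\emph{Step 1: the history of the RAM.}
Let $c(t)$ be the program counter and the registers after $t$ steps, a string of $O(\log n)$ bits, with
$c(0)$ all zero. We may assume that step $t$ accesses exactly one address $a(t)$, determined by $c(t-1)$.
It reads the contents $u(t)$ of that cell. It also reads the input symbol $\xi(t)$ at position $a(t)$,
which is taken to be $\dashv$ if $a(t)>n$. From $c(t-1)$, $u(t)$ and $\xi(t)$ it computes $c(t)$ and a word $v(t)$,
and it writes $v(t)$ in the cell. A step that stores nothing writes $u(t)$ back. Put $v(0)=0$.

These functions are computable in space $O(\log\log n)$, given access to the bits of their arguments.
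After halting, $c(t)$ stays fixed. So the verdict can be taken to be one bit of $c(2^m-1)$.

\emph{Step 2: recurrences for the memory.}
For $t\ge1$ and $0\le d\le w$, let $p_d(t)$ be the latest time in $\{1,\dots,t-1\}$ whose address agrees with $a(t)$
in the first $d$ bits. For $1\le d\le w$, let $s_d(t)$ be the latest time in that range whose address agrees with
$a(t)$ in the first $d-1$ bits and differs in bit $d$. Each is $0$ if there is no such time. Then
\begin{equation}\label{ends}
p_0(t)=t-1,\qquad u(t)=v(p_w(t)).
\end{equation}
For $d\ge1$, write $p=p_{d-1}(t)$. We have
\begin{equation}\label{trie}
\big(p_d(t),\,s_d(t)\big)=
\begin{cases}
(0,\,0) & \text{if } p=0,\\
(p,\,s_d(p)) & \text{if } p>0 \text{ and } a(p),a(t) \text{ agree in bit } d,\\
(s_d(p),\,p) & \text{if } p>0 \text{ and } a(p),a(t) \text{ differ in bit } d.
\end{cases}
\end{equation}
To see this, take the times before $t$ whose addresses agree with $a(t)$ in the first $d-1$ bits, and split them
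into two classes by bit $d$. If $p>0$, then $p$ is the latest of them all. So it is the latest in its own class,
and the latest in the other class is $s_d(p)$.

\emph{Step 3: three kinds of rule.}
For each $t\ge1$, list the following words in the order shown:
\begin{align*}
& p_0(t),\quad c(p_0(t)),\quad a(t);\\
& a(p_{d-1}(t)),\quad s_d(p_{d-1}(t)),\quad p_d(t),\quad s_d(t)\qquad\text{for } d=1,\dots,w;\\
& u(t),\quad \xi(t),\quad c(t),\quad v(t).
\end{align*}
At time $0$ every word is zero. There are $O(\log n)$ words in the list, each of $O(\log n)$ bits.
So a place in the list and the index of a bit both fit on the scratch tape. By Step 1, \eqref{ends} and \eqref{trie},
each word is given by a rule of one of three kinds.
\begin{itemize}
\item A \emph{local} rule computes it in space $O(\log\log n)$ from $t$ and a bounded number of earlier words in the
list for $t$.
\item A \emph{look-up} rule says that it equals a specified word at time $p(t)$. Here $p(t)$ is an earlier word in the
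list for $t$, and $p(t)<t$.
\item The \emph{input} rule gives $\xi(t)$ from $a(t)$.
\end{itemize}

\emph{Step 4: one register.}
The table will hold a single number of $m$ bits, called the \emph{register}. Each head stores $\ell$ bits as its position,
which is possible since $2^\ell\le n$. The binary tape stores $\lceil\alpha\ell\rceil$ bits. The remaining bits
have their own track on the scratch tape.

A head position can be halved by walking to the left end, pushing one tally for every two cells, and then walking right
while popping the tallies. The remainder is kept in the finite control. Doubling is similar.
This work is done above a temporary marker, so the rest of the stack is undisturbed. By repeatedly halving $n$,
the table first computes $\ell$, and from it $w$ and $m$, in binary on the scratch tape.

To reach bit $j$ of a head position, halve $j$ times and push the remainders. Read or change the parity of what is left.
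Then pop the remainders, doubling and adding each one. The count up to $j$ fits on the scratch tape.
Thus any bit of the register can be read or written. In particular, the table can push a copy of the register
on the stack without changing it, and can pop $m$ bits into the register.

\emph{Step 5: evaluation.}
We define a recursive procedure $\Bit(f,j)$, where $f$ is a place in the list. It is called with some $t$ in the register.
It returns bit $j$ of the word $f$ at time $t$ in the finite control, and leaves the register and the stack as it found them.
Before each call, the caller pushes its control state and its working scratch data, and afterwards it restores them.

If $t=0$, the procedure returns $0$. Otherwise it follows the rule for $f$.

For a local rule, it runs the small space computation. A bit of $t$ is read from the register, and a bit of an earlier
word is obtained by a recursive call.

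For a look-up rule $f(t)=g(p(t))$, it does the following.
\begin{enumerate}
\item Push a copy of $t$.
\item For $i=1,\dots,m$, call $\Bit(p,i)$ and push the answer. The register still holds $t$, and $p(t)$ now lies on top
of the stack.
\item Pop $p(t)$ into the register, overwriting $t$.
\item Call $\Bit(g,j)$, and keep the answer in the finite control.
\item Pop the copy of $t$ into the register, and return the answer.
\end{enumerate}
Only one of $t$ and $p(t)$ is ever held outside the stack.

For the input rule, it pushes a copy of $t$. It then obtains the bits of $a(t)$ by recursive calls and pushes them,
least significant first. It moves the first head to position $0$ and pops the bits, doubling and adding, and stopping
at $\dashv$ on overflow. It reads the symbol there, returns the head to $0$, and restores $t$.

Every recursive call concerns either a smaller time, or the same time and an earlier place in the list.
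By induction in this order, every call terminates with the correct answer. Each call uses $O(\log\log n)$ scratch cells,
and the same cells are reused by all calls. The table sets the register to $2^m-1$, asks for the verdict bit of $c$,
and halts with that answer. This proves (b).
\end{proof}

\section{Comparisons Of The Learners}\label{comparison}

We begin with memory, the resource measured in Theorem \ref{supervised}.

\begin{theorem}\label{memory}
\textbf{Memory Comparison.}

Every library of $k$-head tables has a complete redesigned learner with $k$ heads, one stack and $O(\log\log n)$ bits
of work space. A library of counter tables has one with a single head, a counter and no work space.
Both learners halt on every input.
\end{theorem}

\begin{proof}
Replace each table by a halting one, using Theorem \ref{converse} with $\alpha=0$, or Theorem \ref{counter}.
Run the replacements in turn, clearing the storage between runs.
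\end{proof}

The work tapes can be traded for one head. This gives a statement about the classical automata alone.

\begin{theorem}\label{heads}
\textbf{Head Comparison.}

\begin{enumerate}
\item Every plain $k$-head table has the same language as a halting plain $(k+1)$-head table.
\item Let $k\ge2$ and $\varepsilon>0$. Every language decided by a RAM in time $O(n^{k-\varepsilon})$ is accepted by a
halting plain $k$-head table.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that a halting table of type $(h,\alpha)$ with $\alpha<1$ can be simulated by a halting plain table with
$h+1$ heads. The first claim then follows from Theorem \ref{converse} with $h=k$ and $\alpha=0$.
The second follows with $h=k-1$ and $\alpha$ close to $1$.

Group the binary tape into blocks of $B$ cells. Write both work tapes as one string of nonzero digits in base
$\beta=2^B+\beta_0$. There is a digit for each possible block, and $\beta_0$ is a constant that allows for scratch symbols,
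a separator and the marks for the tape heads. The offset of the tape head within its block, and the length of the last block,
are kept in the finite control. The string has $\alpha\ell/B+O(\log\log n)$ digits. Choose $B$ with
$\alpha\log\beta<B$. For large $n$ the string then represents a number less than $n$, and the extra head stores this number.

Division and multiplication by $\beta$ are done with tallies on the stack, as in Step 4 above. Repeated division moves
the digits to the stack. Repeated multiplication moves them back, and a bounded buffer makes any local change on the way.
One such pass reads the scanned tape symbols, and a second carries out the update. The initial string is built while
another head finds $\ell$ by repeated halving.
\end{proof}

Together with Theorem \ref{cook}, this places plain $k$-head tables between RAM time $n^{k-\varepsilon}$ and RAM time
$n^k(\log n)^{O(1)}$ for every $k\ge2$. By the time hierarchy for RAMs \cite{cr}, the exponent $k$ in Cook's simulation
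cannot be lowered. As an example, context-free languages are decidable in time $O(n^{2.81})$ \cite{valiant}, so
each of them is accepted by a halting plain table with three heads.

With only one head, a little repetition of the input replaces the scratch tape. Let $[x]$ denote $x$ enclosed in
two new symbols. A language is in \emph{nearly linear time} if a RAM decides it in time $n(\log n)^{O(1)}$.

\begin{theorem}\label{time}
\textbf{Time Comparison.}

For every language $X$ in nearly linear time, there are a plain one-head table $r$ and an integer $e$ such that
$$
x\in X\iff[x]^K\in C(r),\qquad K=\lceil\log(n+4)\rceil^{e}.
$$
Consequently, for any $\theta\ge1$, multitape Turing machines decide all languages of plain one-head tables in time
$n^\theta(\log n)^{O(1)}$ if and only if they decide all of nearly linear time within such a bound.
\end{theorem}

\begin{proof}
Take a table of type $(1,0)$ for $X$. Encode its scratch tape as a number $j$, as in the previous proof.
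For large $e$ we always have $j<K$. The head of $r$ stands in copy $j$ of $[x]$, counting from $0$, at the position of the simulated head.

Moves of the input head and operations on the stack are performed directly. To work on the scratch tape, $r$ walks to
the start of its current copy and pushes one tally for each cell passed. It does the arithmetic on $j$ above a marker,
treating whole copies as cells. It then pops the tallies to regain its position within the new copy.

A multitape machine writes $[x]^K$ in time $n(\log n)^{O(1)}$. This gives one direction of the last assertion,
and Theorem \ref{cook} gives the other.
\end{proof}

\section{Redesign And Evolution}\label{evolution}

We use the game of \cite{mg}, in which a learner is rewarded for the strings it accepts.

\begin{definition}\label{payoff}
\textbf{Payoff.}

Let $\mathcal U$ be a finite measure that gives positive weight to every string. The payoff of a sound learner $S$ against
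a sound learner $S'$ is
$$
E(S,S')=\mathcal U(C(S))-\mathcal U(C(S')).
$$
\end{definition}

\begin{definition}\label{ess}
\textbf{Evolutionary Stability} \cite{msp}\textbf{.}

The parallel learner $P$ is an ESS against a family $\mathcal F$ of other learners if each $S\in\mathcal F$ satisfies one of
the following conditions.
\begin{enumerate}
\item $E(P,P)>E(S,P)$.
\item $E(P,P)=E(S,P)$ and $E(P,S)>E(S,S)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{stability}
\textbf{When Parallel Learning Is an ESS.}

Let all learners be sound and share one library.
\begin{enumerate}
\item For the library $R^*$, the parallel learner is an ESS against the supervised learners with $o(\log n)$ bits.
\item For no library is it an ESS against the supervised learners with $O(\log n)$ bits.
\item For no library is it an ESS against the redesigned learners with $O(\log\log n)$ bits and as many heads as the
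largest table. For counter tables this holds with no work space at all.
\end{enumerate}
\end{theorem}

\begin{proof}
If $S$ is sound and incomplete, then
$$
E(S,P)=-\,\mathcal U\big(C(R)\setminus C(S)\big)<0=E(P,P).
$$
If $S$ is complete, all four payoffs are zero, and both conditions of Definition \ref{ess} fail.
So $P$ is an ESS against $\mathcal F$ exactly when $\mathcal F$ contains no complete learner.
Now apply Theorems \ref{supervised} and \ref{memory}.
\end{proof}

\section{Summary}\label{summary}

A machine with one stack, one two-way head and $O(\log\log n)$ bits of work space accepts exactly the languages in nearly
linear time, and it never needs to hang. Each further head adds one to the exponent.

This shows what the ban on redesign contributes to the argument of \cite{mg}. For memory budgets that grow faster than
$\log\log n$ and slower than $\log n$, parallel learning can be evolutionarily stable if the tables must be kept intact.
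It is never stable if they may be rewritten.

The results have three limits. The payoff counts accepted strings and ignores speed, and the tables built in
Theorem \ref{converse} may take exponential time. The lower bound applies to learners that see the input only through
their tables. Finally, we have not decided whether a plain table with a general stack can be made halting with no
extra memory at all. We prove this only for a counter, and otherwise need $O(\log\log n)$ bits or one more head.

\begin{thebibliography}{99}

\bibitem{ahu} A. V. Aho, J. E. Hopcroft and J. D. Ullman,
\emph{Time and tape complexity of pushdown automaton languages}, Information and Control 13 (1968).

\bibitem{cook1} S. A. Cook,
\emph{Characterizations of pushdown machines in terms of time-bounded computers}, J. ACM 18 (1971).

\bibitem{cook2} S. A. Cook,
\emph{Linear time simulation of deterministic two-way pushdown automata}, Proc. IFIP Congress 1971.

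\bibitem{cr} S. A. Cook and R. A. Reckhow,
\emph{Time bounded random access machines}, J. Comput. System Sci. 7 (1973).

\bibitem{eh} J. Engelfriet and H. J. Hoogeboom,
\emph{MSO definable string transductions and two-way finite-state transducers}, ACM Trans. Comput. Logic 2 (2001).

\bibitem{galil} Z. Galil,
\emph{Some open problems in the theory of computation as questions about two-way deterministic pushdown automaton languages},
Math. Systems Theory 10 (1977).

\bibitem{grs} E. Grandjean and T. Schwentick,
\emph{Machine-independent characterizations and complete problems for deterministic linear time}, SIAM J. Comput. 32 (2002).

\bibitem{ghi} J. N. Gray, M. A. Harrison and O. H. Ibarra,
\emph{Two-way pushdown automata}, Information and Control 11 (1967).

\bibitem{gs} Y. Gurevich and S. Shelah,
\emph{Nearly linear time}, Logic at Botik '89, Lecture Notes in Computer Science 363.

\bibitem{hko} D. Heath, V. Kolesnikov and R. Ostrovsky,
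\emph{Tri-state circuits: a circuit model that captures RAM}, Proc. CRYPTO 2023.

\bibitem{hu} J. E. Hopcroft and J. D. Ullman,
\emph{An approach to a unified theory of automata}, Bell System Tech. J. 46 (1967).

\bibitem{kmsy} M.-Y. Kao, Y. Ma, M. Sipser and Y. Yin,
\emph{Optimal constructions of hybrid algorithms}, J. Algorithms 29 (1998).

\bibitem{kmp} D. E. Knuth, J. H. Morris and V. R. Pratt,
\emph{Fast pattern matching in strings}, SIAM J. Comput. 6 (1977).

\bibitem{lp} M. Ladermann and H. Petersen,
\emph{Notes on looping deterministic two-way pushdown automata}, Inform. Process. Lett. 49 (1994).

\bibitem{msp} J. Maynard Smith and G. R. Price,
\emph{The logic of animal conflict}, Nature 246 (1973).

\bibitem{mg} N. Mondal and P. P. Ghosh,
\emph{Parallel computation is ESS}, arXiv:1304.0160 (2013).

\bibitem{monien} B. Monien,
\emph{Relationships between pushdown automata with counters and complexity classes}, Math. Systems Theory 9 (1975).

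\bibitem{st} N. Sarnak and R. E. Tarjan,
\emph{Planar point location using persistent search trees}, Comm. ACM 29 (1986).

\bibitem{sipser} M. Sipser,
\emph{Halting space-bounded computations}, Theoret. Comput. Sci. 10 (1980).

\bibitem{valiant} L. G. Valiant,
\emph{General context-free recognition in less than cubic time}, J. Comput. System Sci. 10 (1975).

\end{thebibliography}

\end{document}
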